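# On communication at sub-Landau rates when the support cannot be detected

Claude

*Autonomous unpublished manuscript*

ABSTRACT

Peleg and Shamai showed that a coded sparse signal and its support can be recovered from fewer measurements than the support size, provided the SNR is high. This work determines how much capacity remains at a fixed SNR, which is too low for detecting the support. The signal occupies $q$ random positions out of $n$, redrawn at every channel use. The receiver takes $p\le q$ noisy measurements with a Gaussian matrix or with random rows of the Fourier matrix, unknown to the transmitter. We treat the limit in which $p/n\to0$, $p/\log^3n\to\infty$ and $\log(q/p)/\log(n/p)\to\theta<1$. For both matrices, the capacity per measurement with the support unknown to both ends tends to $\theta\log(1+SNR)$ if the support masks the transmitted symbols. It tends to half of this value if the symbols are assigned to the support in order. With the Gaussian matrix, revealing the support non-causally to the transmitter gives the same limit as masking. The limits are achieved by peaky signals, whereas the rate per measurement of Gaussian signaling tends to zero.

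## 1 INTRODUCTION

Stable reconstruction of an arbitrary frequency-sparse signal requires sampling at the Landau rate [2]. Peleg and Shamai [1] showed that coding removes this requirement. In their model the channel selects a support of $q$ positions out of $n$, the transmitter supplies the symbols, and the receiver has only $p<q$ measurements. The price of recovering the support is a Signal to Noise Ratio (*SNR*) of roughly $(n/q)^{q/p}$, which is out of reach in very sparse systems.

We ask what can be communicated over the same channel at an ordinary SNR, when the receiver wants only the message. The rate guaranteed by [1, eq. (18)] is the rate with known support minus the entropy of the support, and it is then negative. That bound is the same for the two signal constructions of [1], one of which assigns the symbols to the support in order while the other lets the support mask them. We show that the capacity can remain a constant fraction of $p\log(1+SNR)$, and that the fractions for the two constructions differ by a factor of two.

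The closest work is that of Huleihel, Merhav and Shamai [3]. It derives achievable rates for the masking construction, with the support unknown or known only to the transmitter, using Gaussian inputs, i.i.d. matrices and fixed ratios $p/n$, $q/n$. For fixed ratios, the mutual information of i.i.d. sparse inputs was evaluated by the replica method in [4] and rigorously for Gaussian matrices in [5]. The work [6] treats a binary signal of sublinear sparsity with a Gaussian matrix at large SNR. It finds a sharp transition where the entropy of the support meets the capacity of the measurements. The loss of a sampler designed without knowing the support, which the decoder does know, is analyzed in [7]. Assigning symbols in order to random positions is related to intermittent communication [8], where every position is observed. The need for peaky signals under channel uncertainty is familiar from wideband fading [9], [10].

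The evaluations in [3]–[6] concern prescribed inputs, while a capacity converse must cover all inputs. The main difficulty is the Fourier matrix, which has little randomness and whose structure the transmitter might exploit. We show that, to first order and without knowledge of the support, it cannot. Our results are asymptotic and hold at fixed SNR in the regime (3) below.

The paper is organized as follows. Section 2 defines the model and states the result, and section 3 gives the achievability scheme. Section 4 derives the converse and completes it for the Gaussian matrix. Section 5 completes it for the Fourier matrix, and section 6 concludes. Logarithms are natural and $\jmath=\sqrt{-1}$.

## 2 CHANNEL MODEL AND MAIN RESULT

### 2.1 The model

We use the memoryless channel of [1], scaled to unit noise variance:

$$\mathbf y=\mathbf A\mathbf x+\mathbf z,\qquad \mathbf z\sim\mathcal{CN}(0,\mathbf I_p),\qquad E\|\mathbf x\|^2\le SNR. \tag{1}$$

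The vector $\mathbf x\in\mathbb C^n$ vanishes outside the support $b$, a uniformly distributed $q$-subset of $\{1,\dots,n\}$. Only the average power is constrained, so symbols on $b$ may be zero.

The $p\times n$ matrix $\mathbf A$ is known only to the receiver. The *Gaussian matrix* (sparse sensing) has i.i.d. $\mathcal{CN}(0,1)$ elements. The *Fourier matrix* (sparse sampling) has rows $(e_1(t),\dots,e_n(t))$, where $e_i(t)=e^{2\pi\jmath it/n}$, for $p$ distinct uniformly chosen times $t\in\mathbb Z_n$. The variables $b$, $\mathbf A$, $\mathbf z$ are independent and are redrawn at each channel use.

A transmitter that does not know $b$ sends a vector $\mathbf c$ by one of the constructions of [1].

*Construction C1:* $\mathbf c\in\mathbb C^q$, and its $r$-th symbol is placed on the $r$-th smallest element of $b$. We call $r$ the *rank* of that element.

*Construction C2:* $\mathbf c\in\mathbb C^n$, and $x_i=c_i$ for $i\in b$.

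Their capacities, $\sup I(\mathbf c;\mathbf y|\mathbf A)$, are denoted $C_1$ and $C_2$. If the transmitter knows $b$ non-causally, the capacity is given by the Gel'fand–Pinsker formula [11]

$$C_K=\sup\,\big[I(U;\mathbf y|\mathbf A)-I(U;b)\big], \tag{2}$$

where $\mathbf x$ is a function of $(U,b)$. The two constructions correspond to $U=\mathbf c$ independent of $b$.

Throughout, $SNR>0$ is fixed, $n\to\infty$, and

$$p\le q,\qquad \frac pn\to0,\qquad \frac{p}{\log^3n}\to\infty,\qquad \frac{\log(q/p)}{\log(n/p)}\to\theta\in[0,1). \tag{3}$$

We write

$$L=\log(1+SNR),\qquad \rho=q/n,\qquad D=\log(n/p),\qquad \beta=\log(1/\rho).$$

By (3), $D\to\infty$, $\beta=(1-\theta+o(1))D$ and $\rho\to0$. The vector $\mathbf x_T$ is $\mathbf x$ with the elements outside $T$ set to zero, and its *energy* is $\|\mathbf x_T\|^2$.

### 2.2 Preliminary observations

A random row $\mathbf a$ of either matrix satisfies $E|\mathbf a\mathbf v|^2=\|\mathbf v\|^2$. As in [1], this gives

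$$I(\mathbf x;\mathbf y|\mathbf A)\le pL. \tag{4}$$

When $\theta>0$, a receiver that is told $b$ attains (4) to first order. Indeed, let $\mathbf A_b$ comprise the columns in $b$ and let $\mathbf G=\mathbf A_b\mathbf A_b^H/q$. Both matrices satisfy $E\|\mathbf G-\mathbf I\|_F^2\le p^2/q$, so Gaussian symbols achieve

$$E\log\det(\mathbf I+SNR\,\mathbf G)\ge pL-SNR\,p\sqrt{p/q}=pL-o(p).$$

Our receiver cannot learn $b$, because $H(b)\ge q\beta\gg pL$.

A rough count suggests what it can do. Let $\mathbf x$ consist of $k$ strong pulses. Locating one pulse takes about $D$ nats, so $k\approx pL/D$ pulses can be located. In C2, about $\beta$ of these $D$ nats merely identify which transmitted pulse survived the mask, leaving $\theta D$ for the message. In C1, the position of a pulse also fluctuates by about $\sqrt{q/k}$ ranks relative to the previous pulse, which consumes half of the remainder. Sections 3–5 prove that this count is correct.

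*Theorem 1:* Assume (3) with $SNR$ fixed. For both the Gaussian and the Fourier matrix,

$$\frac{C_2}{p}\to\theta\log(1+SNR),\qquad \frac{C_1}{p}\to\frac\theta2\log(1+SNR).$$

For the Gaussian matrix, also $C_K/p\to\theta\log(1+SNR)$.

For example, with $q=n^{3/4}$ and $p=n^{1/2}$, Construction C2 retains one half of (4) and Construction C1 retains one quarter.

## 3 ACHIEVABILITY SCHEME

We use sparse superposition with geometrically increasing powers and successive detection, as in [12], [13]. Fix $\varepsilon>0$ and a number of layers $J$, and put

$$N_r=e^{rL/J},\qquad P_r=\frac{(1+\varepsilon)DN_r}{p},\qquad k_r=\frac{N_r-N_{r-1}}{P_r},\qquad k=\sum_{r=1}^Jk_r .$$

The symbols of $\mathbf c$ are i.i.d. With probability $k_r/q$ a symbol is a pulse of layer $r$, uniform over the four points $\sqrt{P_r/2}\,(\pm1\pm\jmath)$. Otherwise it is zero. The power constraint holds, $k=o(p)$, and

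$$kD=p\,\frac{J(1-e^{-L/J})}{1+\varepsilon}. \tag{5}$$

Both constructions give $\mathbf x$ the same distribution, and

$$I(\mathbf c;\mathbf y|\mathbf A)\ge H(\mathbf x)-H(\mathbf x|\mathbf c)-H(\mathbf x|\mathbf y,\mathbf A). \tag{6}$$

### 3.1 The entropy of the pulses

The number $K$ of pulses in $\mathbf x$ is binomial with mean $k$, and given $K$ their positions are uniform. Since $E[K\log K]\le k\log(k+1)$,

$$H(\mathbf x)\ge E[K\log(n/K)]\ge k\log\frac n{k+1}\ge kD .$$

In C2, $\mathbf c$ has $k/\rho$ pulses on average and each survives with probability $\rho$. Hence $H(\mathbf x|\mathbf c)\le k(\beta+1)$.

In C1, consider two consecutive pulses whose ranks differ by $g$, measuring the first pulse from rank and position zero. Their distance is distributed as the $g$-th smallest element of $b$, whose variance is

$$\frac{g(q+1-g)(n+1)(n-q)}{(q+1)^2(q+2)}\le\frac g{\rho^2}.$$

An integer variable of variance $\sigma^2$ has entropy at most $\frac12\log 2\pi e(\sigma^2+\frac1{12})$. The distance therefore has entropy at most $\beta+\frac12\log g+2$. The rank differences sum to at most $q$, so by concavity

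$$H(\mathbf x|\mathbf c)\le k\Big(\beta+\frac12\log\frac qk+2\Big)=\Big(1-\frac\theta2\Big)kD+o(p).$$

### 3.2 Detection of the pulses

Let $\mathbf A_i$ be the $i$-th column and $G_{il}=\mathbf A_i^H\mathbf A_l/\|\mathbf A_i\|^2$. With probability $1-o(1)$, uniformly in $i$,

$$\|\mathbf A_i\|^2=(1+o(1))p,\qquad \max_{l\ne i}|G_{il}|^2=O\Big(\frac{\log n}p\Big),\qquad \sum_{l\ne i}|G_{il}|^2\le(1+o(1))\frac np. \tag{7}$$

For the Gaussian matrix this follows from chi-square tail bounds. For the Fourier matrix it follows from Hoeffding's inequality and $\mathbf A\mathbf A^H=n\mathbf I$. Since $H(\mathbf x)=O(p)$, matrices violating (7) contribute $o(p)$ to the last term of (6). Fix a matrix satisfying (7).

By the chain rule, we may assume when detecting layer $r$ that the higher layers have been subtracted. Applying $\mathbf A_i^H/\|\mathbf A_i\|^2$ to the remainder gives $\bar x_i+W$, where $\bar{\mathbf x}$ comprises the layers up to $r$ and

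$$W=\sum_{l\ne i}G_{il}\bar x_l+\mathbf A_i^H\mathbf z/\|\mathbf A_i\|^2 .$$

Condition on $x_i$ and on whether $i\in b$. Reveal the other elements of $b$ one at a time in random order, so that each is uniform over at least $n-q$ positions. A pulse $X$ of energy $P$ satisfies $Ee^{\mathrm{Re}(\zeta X)}\le e^{|\zeta|^2P/4}$.

Let $|\zeta|^2=O(pD)$. Then $|\zeta|^2P_r|G_{il}|^2=O(p^{-1}\log^3n)=o(1)$. By (7), each element of $b$ multiplies the moment generating function by at most $1+(1+o(1))(N_r-1)|\zeta|^2/(4pq)$. Including the noise,

$$Ee^{\mathrm{Re}(\zeta W)}\le\exp\big((1+o(1))N_r|\zeta|^2/4p\big).$$

The Chernoff bound gives, for each fixed $\lambda>0$ and each phase $\phi$,

$$\Pr\big(\mathrm{Re}(e^{\jmath\phi}W)\ge\lambda\sqrt{P_r}\big)\le e^{-(1+\varepsilon-o(1))\lambda^2D}. \tag{8}$$

Declare a layer-$r$ symbol if $\bar x_i+W$ is within $\gamma\sqrt{P_r}$ of it, and otherwise declare that position $i$ has no layer-$r$ pulse. Choose the constant $\gamma$ so small that $(1+\varepsilon)(1-\gamma)^2>1$ and that each layer-$r$ symbol is more than $2\gamma\sqrt{P_r}$ from every other symbol.

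If $\bar x_i=0$, then (8) with $\lambda=1-\gamma$ bounds the error probability by $o(k/n)$, because $k/n$ is of order $e^{-D}/D$. The case $\bar x_i\ne0$ has probability at most $k/n$, and its conditional error probability is $o(1)$. Fano's inequality at each position and layer now gives $H(\mathbf x|\mathbf y,\mathbf A)=o(p)$.

Thus (6) is at least $\theta kD-o(p)$ in C2 and $\frac12\theta kD-o(p)$ in C1. Letting $J\to\infty$ and $\varepsilon\to0$ in (5) proves the lower bounds of Theorem 1, since $C_K\ge C_2$.

## 4 THE CONVERSE

We treat the three capacities together. Put $\eta=\theta/2$ for C1 and $\eta=\theta$ otherwise. All error terms below are uniform over the input distribution. The rate in (2) equals

$$I(\mathbf x;\mathbf y|\mathbf A)-I_0,\qquad I_0=I(U;b)+I(\mathbf x;\mathbf y|U,\mathbf A). \tag{9}$$

We compare both terms with one auxiliary quantity.

### 4.1 The cost of a set of pulses

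The *pattern* of a subset $T\subseteq b$ is the set $T$ itself, together with the ranks of its elements in the case of C1. Let $e^{-\ell(T)}$ be the probability that an independent uniform support contains this pattern. Define the random variable

$$\Phi=\min_{T\subseteq b}\Big[\ell(T)+p\log\big(1+\|\mathbf x-\mathbf x_T\|^2\big)\Big]. \tag{10}$$

For $T=\{i_1<i_2<\cdots\}$, let $\Delta_r=i_r-i_{r-1}$ with $i_0=0$, and let $\Lambda(T)=\sum_r\log\Delta_r$. In all cases $\ell(T)\ge\beta|T|$.

In C1 the pattern also prescribes the number of support elements in every gap. Under the independent model of the appendix, filling the $r$-th gap and its endpoint as prescribed has probability at most $2\sqrt{\rho/\Delta_r}$, by (A2). Hence in C1

$$\ell(T)\ge\tfrac12\Lambda(T)+|T|\big(\tfrac12\beta-\log2\big)-\log(n+1).$$

Let $T$ attain the minimum in (10) and let $m=E|T|$. Comparison with the empty set gives $E\Phi\le pL$, so $m\le pL/\beta=O(p/D)$. By concavity,

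$$E\Lambda(T)\le m\log(n/m)=mD+o(p)=O(p).$$

Together with the bounds on $\ell$, this yields in all cases

$$E\ell(T)\ge(1-\eta)E\Lambda(T)-o(p). \tag{11}$$

Round the real and imaginary parts of $\mathbf x_T$ to multiples of $p^{-1/2}$, obtaining $\tilde{\mathbf x}$. Let $V=(T,\tilde{\mathbf x},\lceil p\|\mathbf x-\tilde{\mathbf x}\|^2\rceil)$. A positive integer $u$ can be encoded in $\log u+2\log(1+\log u)+O(1)$ nats. Encode $|T|$, the gaps, the rounded values and the last integer in this way. Jensen's inequality gives

$$H(V)\le E\Lambda(T)+O\big(m\log(2+p/m)+\log n\big)=E\Lambda(T)+o(p).$$

Given $V$, the receiver can subtract $\mathbf A\tilde{\mathbf x}$. It also knows a bound on the remaining energy, and this bound is at most $\|\mathbf x-\mathbf x_T\|^2+(|T|+1)/p$. Applying (4) conditionally on $V$,

$$I(\mathbf x;\mathbf y|\mathbf A)\le E\Lambda(T)+pE\log\big(1+\|\mathbf x-\mathbf x_T\|^2\big)+o(p). \tag{12}$$

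Add $\eta$ times (4) to $1-\eta$ times (12) and use (11):

$$I(\mathbf x;\mathbf y|\mathbf A)\le\eta pL+E\Phi+o(p). \tag{13}$$

By (9) and (13), the converse will follow from

$$I_0\ge E\Phi-o(p). \tag{14}$$

### 4.2 Reduction to a single measurement

Fix $\varepsilon\in(0,\frac12)$ and $S\ge1$. Let $z\sim\mathcal{CN}(0,1)$ and $\chi_{\mathbf v}(u)=\min\{|u|^2/(1+\|\mathbf v\|^2),\ \log(1/\varepsilon)\}$. We say that $\mathbf v$ is *decoupled* from $\mathbf w$ if

$$E\chi_{\mathbf v}(\mathbf a\mathbf v+z)\ge1-2\varepsilon,\qquad E\,e^{\chi_{\mathbf v}(\mathbf a\mathbf v+z)-|\mathbf a\mathbf v+z-\mathbf a\mathbf w|^2}\le\frac{e^\varepsilon}{1+\|\mathbf v\|^2}. \tag{15}$$

If $\mathbf a\mathbf v$ is circular Gaussian and independent of $\mathbf a\mathbf w$, the first expectation is $1-\varepsilon$ and the second is at most $1/(1+\|\mathbf v\|^2)$. Both inequalities are then strict.

For a constant $\tau>0$ put $\kappa=\tau D/p$. A symbol, or its position, is *strong* if its energy is at least $\kappa$, and *weak* otherwise. We shall establish the following property in sections 4.3 and 5.

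*Property D:* For every $\varepsilon$ and $S$ there are $\tau>0$ and a set of *regular* pairs $(U,b)$ such that, for large $n$:

1. Regular pairs have $\|\mathbf x\|^2\le S$, and $\Pr(\|\mathbf x\|^2\le S,\ (U,b)\text{ not regular})=o(1)$.
2. To each value of $U$ and each vector $\mathbf x'$ with $\|\mathbf x'\|^2\le S$ one can assign a family of at most $e^{\varepsilon p}$ patterns, and a set of *exceptional* supports of uniform probability at most $(1+S)^{-p}$, with the following property. If $(U,b)$ is regular and $b$ is not exceptional, then some set $T$ of strong positions has its pattern in the family and has $\mathbf x-\mathbf x_T$ decoupled from $\mathbf x'-\mathbf x_T$.

Assume Property D. Draw $\mathbf x'$ from the posterior distribution of $\mathbf x$ given $(U,\mathbf A,\mathbf y)$. Then $\mathbf y-\mathbf A\mathbf x'\sim\mathcal{CN}(0,\mathbf I_p)$, and the chain rule gives

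$$I_0=I(U,\mathbf x';\,b,\mathbf A,\mathbf z).$$

Let $\mathcal E$ be the event that $(U,b)$ is regular, $\|\mathbf x'\|^2\le S$, $\|\mathbf y-\mathbf A\mathbf x'\|^2\le(1+\varepsilon)p$, and

$$\frac1p\sum_{r=1}^p\chi_{\mathbf v}\big((\mathbf A\mathbf v+\mathbf z)_r\big)\ge E\chi_{\mathbf v}(\mathbf a\mathbf v+z)-\varepsilon \tag{16}$$

for every $\mathbf v=\mathbf x-\mathbf x_T$ with $T$ a set of strong positions. There are at most $2^{S/\kappa}=e^{o(p)}$ such sets, and each violates (16) with probability $e^{-\Omega(p)}$ by Hoeffding's inequality. Thus $\Pr(\mathcal E^c)\le2\,SNR/S+o(1)$.

Let $Q$ be the product of the distributions of $(U,\mathbf x')$ and of $(b,\mathbf A,\mathbf z)$, with $\mathbf x$ and $\mathbf y$ given by the same functions as before. Fix $(U,\mathbf x',b)$ for which Property D supplies a set $T$, and put $\mathbf v=\mathbf x-\mathbf x_T$ and $\mathbf w=\mathbf x'-\mathbf x_T$. On $\mathcal E$,

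$$\sum_r\chi_{\mathbf v}\big((\mathbf A\mathbf v+\mathbf z)_r\big)-\|\mathbf A\mathbf v+\mathbf z-\mathbf A\mathbf w\|^2\ge-4\varepsilon p .$$

The Chernoff bound and (15), together with (A1) for the Fourier matrix, give

$$Q(\mathcal E\,|\,U,\mathbf x',b)\le e^{5\varepsilon p}(1+\|\mathbf v\|^2)^{-p}\le e^{5\varepsilon p+\ell(T)-\Phi}.$$

Under $Q$ the support is uniform given $(U,\mathbf x')$. Each pattern of the family therefore contributes at most one to the average of $e^{\ell(T)}$. On exceptional supports we use $e^\Phi\le(1+S)^p$. Hence $E_Q[e^\Phi1_{\mathcal E}]\le e^{6\varepsilon p}+1$. The variational formula for relative entropy [15] yields

$$I_0\ge E[\Phi1_{\mathcal E}]-\log\big(2+e^{6\varepsilon p}\big).$$

Finally, $\Phi\le p\log(1+\|\mathbf x\|^2)\le p\|\mathbf x\|$, so $E[\Phi1_{\mathcal E^c}]\le p\sqrt{SNR\cdot\Pr(\mathcal E^c)}$. Letting $S\to\infty$ and $\varepsilon\to0$ after $n\to\infty$, we obtain:

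*Lemma 1:* Property D implies (14), and hence that the rate (9) is at most $\eta pL+o(p)$.

Decoupling can be checked on characteristic functions. Put

$$d(\mathbf v,\mathbf w)=\Big|E\,e^{\jmath\mathrm{Re}\,\mathbf a(\mathbf v+\mathbf w)}-e^{-\|\mathbf v\|^2/4}E\,e^{\jmath\mathrm{Re}\,\mathbf a\mathbf w}\Big| .$$

There are a finite set $Z\subset\mathbb C^2$ and $\varepsilon_0>0$, depending only on $\varepsilon$ and $S$, such that for vectors of energy at most $4S$,

$$\max_{(\zeta,\xi)\in Z}d(\zeta\mathbf v,\xi\mathbf w)\le2\varepsilon_0\quad\Longrightarrow\quad\mathbf v\text{ is decoupled from }\mathbf w. \tag{17}$$

To see this, suppose there were counterexamples with $\varepsilon_0\to0$ and with $Z$ increasing to a dense set. The distributions of $(\mathbf a\mathbf v,\mathbf a\mathbf w)$ are tight, so along a subsequence they converge, and so does $\|\mathbf v\|$. In the limit, the first variable is circular Gaussian with variance $\lim\|\mathbf v\|^2$ and is independent of the second. The functions in (15) are bounded and continuous, and the inequalities are strict in the limit. This is a contradiction.

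### 4.3 The Gaussian matrix

Here $d(\mathbf v,\mathbf w)\le\frac12|\mathbf w^H\mathbf v|$. By (17) there is a constant $\gamma\in(0,1)$ such that $|\mathbf w^H\mathbf v|\le3\gamma S$ implies decoupling. Call every pair with $\|\mathbf x\|^2\le S$ regular. Call $b$ exceptional if

$$\sum_{i\in b}\min(\gamma^2|x_i'|^2,\kappa)\ge\gamma^4 .$$

By (A3), this has probability at most $\exp(-p[\gamma^4(1-\theta)/2\tau-o(1)])$, which is below $(1+S)^{-p}$ for small $\tau$.

Let $T$ comprise the strong positions with $|x_i'|^2\ge\gamma^2\kappa$. These lie in a set of size at most $S/(\gamma^2\kappa)$ determined by $\mathbf x'$. In C1 their ranks lie in a set of size at most $S/\kappa$ determined by $\mathbf c$. So only $e^{o(p)}$ patterns occur.

The inner product of $\mathbf x-\mathbf x_T$ and $\mathbf x'-\mathbf x_T$ has magnitude at most $\sum_{i\in b\setminus T}|x_i||x_i'|$. For non-exceptional $b$ this sum has three parts:

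- Strong positions have $|x_i'|\le\gamma|x_i|$ and contribute at most $\gamma S$.
- Weak positions with $\gamma^2|x_i'|^2>\kappa$ have $|x_i|\le\gamma|x_i'|$ and contribute at most $\gamma S$.
- On the other weak positions $\mathbf x'$ has energy at most $\gamma^2$, so they contribute at most $\gamma\sqrt S$.

Property D follows. Outside C1, the argument permits any dependence of $\mathbf x$ on $(U,b)$. This proves all three statements of Theorem 1 for the Gaussian matrix.

## 5 THE CONVERSE FOR SPARSE SAMPLING

With the Fourier matrix, orthogonal vectors can have strongly dependent time samples. We show that any such dependence allows a fixed share of the signal energy to be located from a small random sample of its frequencies. This use of a small sample is in the spirit of the container method [16]. The product used to compare with a Gaussian variable is that of Salem and Zygmund [17] and McLeish [18]. In this section $U=\mathbf c$ is independent of $b$, and positions are taken modulo $n$ when added.

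### 5.1 Predicting frequencies from a sample

Let $\omega=\omega_n\to0$. Call $\mathbf v$ *spread* if $\|\mathbf v\|^2\le S$, $\max_l|v_l|^2\le\omega$, and, for each of the maps $\pi(l)=u\pm l$ with $u\in\mathbb Z_n$,

$$\sum_l|v_l|^2\,1\{\pi(l)\ne l,\ v_{\pi(l)}\ne0\}\le\omega. \tag{18}$$

Suppose $\mathbf v$ is spread and $d(\mathbf v,\mathbf w)\ge\varepsilon_0$. Below, $i$ and $l$ range over the nonzero positions of $\mathbf v$, the time $t$ is uniform, and $\hat F(u)=E_t[Fe_u]$. Put

$$\psi=e^{\jmath\mathrm{Re}\,\mathbf a\mathbf w},\qquad \varphi_l=\mathrm{Re}(v_le_l),\qquad F_\lambda=\psi\prod_l(1+\jmath\lambda\varphi_l),\quad 0\le\lambda\le1 .$$

Then $|F_\lambda|\le e^{S/2}$. We have $e^{\jmath\varphi}=(1+\jmath\varphi)e^{-\varphi^2/2+O(|\varphi|^3)}$. Also $\sum_l\varphi_l^2-\frac12\|\mathbf v\|^2=\frac12\mathrm{Re}\sum_lv_l^2e_{2l}$, which has mean square at most $S\omega$. Therefore

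$$E_t\big[\psi e^{\jmath\sum_l\varphi_l}\big]=e^{-\|\mathbf v\|^2/4}E_tF_1+o(1),$$

and $|E_tF_1-E_tF_0|\ge\varepsilon_0/2$ for large $n$.

Let $F_\lambda^{(i)}$ be $F_\lambda$ without its $i$-th factor, and let $h_i(\lambda,\pm)=\hat F_\lambda^{(i)}(\pm i)$. We write $\|h_i\|$ for the root mean square over uniform $\lambda$ and a uniform sign. Differentiating $E_tF_\lambda$ in $\lambda$ gives the first inequality below. Parseval's identity and $|F_\lambda-F_\lambda^{(i)}|\le e^{S/2}|v_i|$ give the second:

$$\sum_i|v_i|\,\|h_i\|\ge\frac{\varepsilon_0}2,\qquad \sum_i\|h_i\|^2\le B:=2e^S(1+S).$$

Put $\gamma=\varepsilon_0/(8S)$ and $\delta=\varepsilon_0^2/(48B)$. Positions with $\|h_i\|<2\gamma|v_i|$ contribute at most $\varepsilon_0/4$ to the first sum. By the Cauchy–Schwarz inequality,

$$\sum_{i:\ \|h_i\|\ge2\gamma|v_i|}|v_i|^2\ge3\delta. \tag{19}$$

Now let $R$ contain each position independently with a fixed probability $s\le\delta/(4S)$, and put

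$$F_{R,\lambda}=\psi\prod_{l\in R}\Big(1+\frac{\jmath\lambda\varphi_l}s\Big),\qquad H_i(\lambda,\pm)=\hat F_{R,\lambda}(\pm i).$$

Then $|F_{R,\lambda}|^2\le e^{S/s^2}$ and $E[H_i\,|\,i\notin R]=h_i$. Given $i\notin R$, adding $l$ to $R$ changes $H_i$ by $(\jmath\lambda/s)E_t[F_{R\setminus\{i,l\},\lambda}\varphi_le_{\pm i}]$. We apply the Efron–Stein inequality [15] to these changes. The set $R\setminus\{i,l\}$ equals $R$ on an event of probability $(1-s)^2$ that is independent of it. Hence, averaging also over $\lambda$ and the sign,

$$E\sum_{i\notin R}\|H_i-h_i\|^2\le\frac1{s(1-s)}\,E\sum_{i\ne l}\frac{|v_l|^2}2\Big(|\hat F_{R,\lambda}(\pm i+l)|^2+|\hat F_{R,\lambda}(\pm i-l)|^2\Big).$$

By (18), each Fourier coefficient has total weight at most $\omega$ in this sum. The right side is thus at most $\omega e^{S/s^2}/(s(1-s))=o(1)$.

It follows that, with probability $1-o(1)$, the positions $i\notin R$ with $\|H_i-h_i\|\ge\gamma|v_i|$ have energy at most $\delta$. With probability at least $3/4$, the set $R$ itself has energy at most $\delta$. Define $f_i=\|H_i\|/\gamma$ for all $i\in\mathbb Z_n$. Then $\|\mathbf f\|^2\le M:=e^{S/s^2}/\gamma^2$, and (19) gives the following.

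*Lemma 2:* Given $S$ and $\varepsilon_0$, there is $\delta>0$ such that for every sufficiently small fixed $s$ there are a constant $M$ and a *predictor* $\mathbf f\in\mathbb R_+^n$ as follows. The predictor depends only on $\mathbf w$ and $\mathbf v_R$, and satisfies $\|\mathbf f\|^2\le M$ whenever $\|\mathbf v_R\|^2\le S$. If $n$ is large, $\mathbf v$ is spread and $d(\mathbf v,\mathbf w)\ge\varepsilon_0$, then with probability at least $1/2$ over $R$,

$$\sum_{i\notin R:\ f_i\ge|v_i|}|v_i|^2\ge\delta. \tag{20}$$

By rescaling, the lemma also holds under the hypothesis $d(\zeta\mathbf v,\mathbf w)\ge\varepsilon_0$, with common constants for the finitely many $\zeta$ occurring in $Z$. Having fixed $\delta$, we choose $\tau$ and then $s$ so that

$$\frac{\delta(1-\theta)}{4\tau}>\log(1+S),\qquad s<\frac{\varepsilon\tau\delta}{3S^2}. \tag{21}$$

### 5.2 Regular supports

Fix $\mathbf c$. Call a symbol *huge* if its energy exceeds $\kappa_0=\log^{-2}n$. By (3), huge symbols are strong for large $n$. Let $\mathbf x^\circ$ be $\mathbf x$ without its huge symbols. Regularity requires $\|\mathbf x\|^2\le S$ and that $\mathbf x^\circ$ be spread with $\omega=4\rho S+2(\log n)^{-1/2}$. Every restriction of $\mathbf x^\circ$ is then spread as well.

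To bound the probability that (18) fails, fix $\pi$ and scan the positions from left to right in the independent model of the appendix. Let $\alpha_i=|x_l^\circ|^2$ if $l=\pi^{-1}(i)<i$, and let $\alpha_i=0$ otherwise. In C1, symbols are assigned from the left, with zeros after the $q$-th. Then $\alpha_i\le\kappa_0$, and $\alpha_i$ is known before position $i$ is scanned. Consequently

$$E\exp\Big(\kappa_0^{-1}\sum_i\alpha_i\,(1\{i\in b\}-2\rho)\Big)\le1 .$$

When $\|\mathbf x\|^2\le S$ we have $\sum_i\alpha_i\le S$. So, outside an event of probability $e^{-(\log n)^{3/2}}$, the terms of (18) with $\pi(l)>l$ sum to at most $\omega/2$. The terms with $\pi(l)<l$ are handled by scanning, and assigning symbols, from the right. The failure probability remains $o(1)$ after the union over $2n$ maps and the factor $n+1$ for returning to uniform supports.

One more condition is needed in C1. Let $R$ contain each weak index of $\mathbf c$ independently with probability $s$. An index is *exposed* if it is strong or belongs to $R$. In C1, also expose artificial ranks $0$ and $q+1$ at positions $0$ and $n+1$.

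A gap between consecutive exposed ranks, with rank difference $g$ and position difference $\Delta$, is *crowded* if $g\ge\sqrt\rho\,\Delta$. For $g\le q$, the length $\Delta$ is distributed as the $g$-th smallest element of $b$. The gap is therefore crowded with probability

$$\Pr\big(|b\cap[1,g/\sqrt\rho\,]|\ge g\big)\le\sqrt\rho .$$

For $g=q+1$ and large $n$ it is never crowded. Thus, if $\|\mathbf c\|^2\le S$, the energy inside crowded gaps has mean at most $S\sqrt\rho$. In C1 we also require of a regular pair that the conditional mean of this energy given $b$ be at most $\rho^{1/4}$. In C2 no position is regarded as crowded. Part 1 of Property D follows.

### 5.3 The weak symbols

Fix also $\mathbf x'$, and write $\mathbf x=\mathbf x^{\rm s}+\mathbf x^{\rm w}$ for the strong and weak parts. Call a regular support exceptional if, for some set $T$ of strong positions and some $(\zeta,\xi)\in Z$,

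$$d\big(\zeta\mathbf x^{\rm w},\ \zeta(\mathbf x^{\rm s}-\mathbf x_T)+\xi(\mathbf x'-\mathbf x_T)\big)\ge\varepsilon_0. \tag{22}$$

Draw $R$ as above. In C1 reveal the positions of the exposed ranks, and in C2 reveal which exposed indices belong to $b$. These data determine $\mathbf x^{\rm s}$ and the sampled part of $\mathbf x^{\rm w}$. We need only consider data whose revealed energy is at most $S$. They determine at most $|Z|2^{S/\kappa}$ predictors, one for each choice of $(T,\zeta,\xi)$.

Let $b'$ be the set of positions of the unexposed symbols outside crowded gaps. Suppose $b$ is exceptional. By Lemma 2 and regularity, with probability at least $1/3$ over $R$, one of these predictors satisfies

$$\sum_{i\in b'}\min(f_i^2,\kappa)\ge\delta/2 .$$

On the other hand, (A3) applies to $b'$ conditionally on the revealed data. In C1, $b'$ is a union of independent uniform subsets of the uncrowded gaps, each of density at most $\sqrt\rho$. In C2 we pass to the independent model. Therefore

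$$\Pr(b\text{ is exceptional})\le3(n+1)|Z|\,2^{S/\kappa}\exp\Big(\frac{M-\delta\beta/4}\kappa\Big).$$

Since $1/\kappa=p/(\tau D)=o(p)$, the first condition in (21) makes this less than $(1+S)^{-p}$ for large $n$.

### 5.4 The strong symbols

For a regular support we construct $T$ in rounds, starting with the huge positions. Put $\mathbf v=\mathbf x^{\rm s}-\mathbf x_T$ and $\mathbf w=\mathbf x'-\mathbf x_T$. Stop if $d(\zeta\mathbf v,\xi\mathbf w)<\varepsilon_0$ for all $(\zeta,\xi)\in Z$.

Otherwise apply Lemma 2 to a violating pair $(\zeta,\xi)$. The vector $\mathbf v$ has at most $S/\kappa$ nonzero elements. By Markov's inequality, some sample $R$ satisfies both (20) and $|R|\le\nu:=3sS/\kappa$. Add to $T$ the positions counted in (20), and repeat. Each round adds energy at least $\delta$, so there are at most $S/\delta$ rounds.

We count the patterns that can result for fixed $\mathbf c$ and $\mathbf x'$. Given $\mathbf c$, the pattern of a set determines the symbols on it.

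- The initial set has at most $S\log^2n$ elements, so it has $e^{O(\log^3n)}=e^{o(p)}$ possible patterns.
- In each round, the predictor is determined by the current pattern, by $(\zeta,\xi)$ and by the pattern of $R$. The last has at most $(en/\nu)^\nu2^{S/\kappa}$ possibilities, the second factor accounting for ranks.
- The added positions lie in $\{i:f_i^2\ge\kappa\}$, which has at most $M/\kappa$ elements. They and their ranks have at most $2^{(M+S)/\kappa}$ possibilities.

The logarithm of the number of choices per round is at most $(3sS/\tau+o(1))p$. By the second condition in (21), there are at most $e^{\varepsilon p}$ patterns in total.

Finally, $\mathbf x^{\rm w}$ and $\mathbf v$ have disjoint supports, so the triangle inequality gives

$$d\big(\zeta(\mathbf x-\mathbf x_T),\xi\mathbf w\big)\le d(\zeta\mathbf x^{\rm w},\zeta\mathbf v+\xi\mathbf w)+d(\zeta\mathbf v,\xi\mathbf w).$$

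If $b$ is not exceptional, both terms are below $\varepsilon_0$ when the construction stops. By (17), $\mathbf x-\mathbf x_T$ is decoupled from $\mathbf x'-\mathbf x_T$. This establishes Property D, and Lemma 1 completes the proof of Theorem 1.

### 5.5 The need for peaky signals

Consider either matrix and either construction. Suppose the normalized symbol energies $q|c_i|^2$ are uniformly integrable over $i$ and $n$. The minimizer of (10) has $E|T|=o(q)$, so $E\|\mathbf x_T\|^2=o(1)$. Then (14) gives

$$I_0\ge pE\log(1+\|\mathbf x\|^2)-o(p).$$

The derivation of (12), applied to the empty set, bounds $I(\mathbf x;\mathbf y|\mathbf A)$ from above by the same expression up to $o(p)$. By (9) we obtain:

*Corollary 1:* Assume (3) with $SNR$ fixed and with $\mathbf c$ independent of $b$. If the variables $q|c_i|^2$ are uniformly integrable, then $I(\mathbf c;\mathbf y|\mathbf A)=o(p)$. This includes Gaussian symbols and symbols drawn from a fixed constellation with fixed probabilities, scaled to meet (1).

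## 6 CONCLUDING REMARKS

Communication far below the Landau rate does not require detecting the support. In the regime (3) at fixed SNR, the receiver needs to locate only about $pL/D$ pulses, and it pays for the uncertainty of the support only at those pulses. The surviving fraction of $p\log(1+SNR)$ is $\theta$ when the support masks the symbols and $\theta/2$ when it also shifts them. Random Fourier sampling and Gaussian sensing give the same fractions.

With the Gaussian matrix and $\theta>0$, knowledge of the support restores the full rate when it is given to the receiver. Given to the transmitter, it adds nothing to first order beyond masking. For the Fourier matrix with an informed transmitter we proved only the lower bound $C_K\ge\theta pL-o(p)$, since such a transmitter can violate (18). At a fixed fraction of the Landau rate, such as $p=q/2$, we have $\theta=0$. Theorem 1 then shows that $C_1$ and $C_2$ are $o(p)$ but does not give their order.

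## APPENDIX: BOUNDS ON RANDOM SUBSETS

### Sampling without replacement

Let $t_1,\dots,t_m$ be drawn uniformly without replacement from a finite set, and let $F$ be a positive function on it. By [14, Theorem 4],

$$E\prod_rF(t_r)\le\big(EF(t_1)\big)^m. \tag{A1}$$

In particular, the Chernoff and Hoeffding bounds for independent rows hold also for the rows of the Fourier matrix.

### The independent model

In this model each position belongs to $b$ independently with probability $\rho$. The most likely size is $q$, which therefore has probability at least $1/(n+1)$. Hence the probability of any event under the uniform support is at most $n+1$ times its probability in the independent model.

By Fourier inversion, every atom of the binomial distribution with parameters $N,\rho$ is at most $\sqrt{\pi/(8N\rho(1-\rho))}$. Thus, for $\rho\le\frac12$ and $\Delta\ge1$,

$$\rho\,\max_u\Pr\big(\mathrm{Bin}(\Delta-1,\rho)=u\big)\le2\sqrt{\rho/\Delta}. \tag{A2}$$

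### A tail bound

Let $b'$ contain positions independently with probabilities at most $\sqrt\rho$, or let it be a union of independent uniform subsets of disjoint cells, each of density at most $\sqrt\rho$. Using (A1) in the second case, for all $\alpha_i\ge0$,

$$E\exp\sum_{i\in b'}\alpha_i\le\exp\Big(\sqrt\rho\sum_i(e^{\alpha_i}-1)\Big).$$

Let $\|\mathbf f\|^2\le M$ and take $\alpha_i=\beta\min(f_i^2,\kappa)/(2\kappa)$. By convexity, $\sqrt\rho\,(e^{\alpha_i}-1)\le f_i^2/\kappa$. Markov's inequality gives

$$\Pr\Big(\sum_{i\in b'}\min(f_i^2,\kappa)\ge\delta\Big)\le\exp\Big(\frac{M-\delta\beta/2}{\kappa}\Big). \tag{A3}$$
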